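# A SHORT PROOF THAT NETWORK INTERDICTION IS STRONGLY NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wood proved that deciding how far the maximum flow in a directed network can be reduced by breaking a limited number of arcs is NP-complete in the strong sense. This paper gives a short proof of that theorem. From a simple graph with $n$ vertices and $m$ edges we build a network in which, for $1\le K\le n$, the best attack on $K$ arcs leaves exactly $n+m-K-d_K$ units of flow, where $d_K$ is the largest number of edges spanned by $K$ vertices. The formula follows from one count of paths, with no case analysis, no parallel arcs and no use of the max-flow min-cut theorem. The same construction also handles undirected networks.

**Keywords:** Network interdiction, maximum flow, most vital arcs, NP-complete, clique

## 1. INTRODUCTION

Network interdiction models describe an attempt to disrupt traffic, such as contraband or military supplies, with resources too small to stop all of it. An interdictor removes arcs, and an enemy then makes the best use of what is left. The purpose of this paper is to give a simpler explanation of why the interdictor's task is hard. We keep the problem numbering of Wood [1].

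**PROBLEM 1.** Each arc of a directed network has a capacity and a cost of removal. Remove arcs of total cost at most $R$ so that the maximum flow from a source $s$ to a sink $t$ becomes as small as possible.

**PROBLEM 2.** Solve Problem 1 when all costs equal 1, so that any $R$ arcs may be removed.

The main complexity result of [1, Theorem 2 and Corollary 1] is that the decision versions of both problems are NP-complete in the strong sense. The proof starts from the clique problem and uses the vertex-edge incidence structure of a graph, as ours does. It first evaluates a maximum flow by means of spanning trees, and then analyzes attacks confined to the arcs leaving $s$. Finally, it splits all other arcs into bundles of parallel arcs and shows that attacking a bundle is wasteful.

Several other reductions are known. (For Problem 1 see [2–4]; the reduction in [4] also uses the incidence structure, with some arcs made unbreakable through their costs.) Drange, Fomin, Golovach and Sagunov [5, Theorem 1] give a direct proof for the undirected form of Problem 2. It starts from cliques in regular graphs, attaches bundles of parallel edges, and needs separate estimates to exclude cuts with too many and with too few vertices on the sink side. That proof also shows that capacities 1 and 2 suffice, a refinement which is not part of Wood's theorem and which we do not obtain.

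The construction closest to ours is that of Bonnet and Cabello [6, Theorem 1], for the different problem of separating $s$ from $t$ by deleting limited numbers of vertices and edges. They place the vertices of a graph on the side of $s$ and its edges on the side of $t$, and take the clique size as the vertex budget. We use the same layout. Their analysis needs exchange arguments to put a solution in standard form, followed by a quadratic inequality to exclude solutions that spend part of the budget elsewhere.

Thus the proofs in [1], [5] and [6] must each show that the budget is spent in the intended way. We remove that step by adding a unit arc from every vertex to the sink. The enemy can then choose paths so that every broken arc, wherever it lies, destroys at most one of them, and nothing has to be proved about the form of an optimal attack.

Section 2 fixes notation and Section 3 contains the whole proof. Two variants and a small example follow.

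## 2. DEFINITIONS AND NOTATION

For a capacitated network $G=(N,A)$ with source $s$ and sink $t$, and for $A'\subseteq A$, let $f(G-A')$ be the value of a maximum $s$-$t$ flow after the arcs of $A'$ are deleted. These arcs are called *broken*.

Throughout, $H=(V,E)$ is an undirected graph without loops or parallel edges, with $n=|V|$ and $m=|E|$. A set $C\subseteq V$ *spans* an edge if it contains both endpoints. For $1\le K\le n$, let $d_K$ be the largest number of edges spanned by a set of $K$ vertices. A smaller set also spans at most $d_K$ edges, since it can be enlarged. Clearly $d_K\le\binom K2$, with equality exactly when $H$ has a clique on $K$ vertices.

## 3. COMPLEXITY

The decision problems are as follows.

**PROBLEM 2 (decision).** Given: A directed network $G=(N,A)$ with source $s$, sink $t$ and positive integer capacities, and positive integers $R$ and $U$.

Question: Is there a set $A'\subseteq A$ with $|A'|\le R$ and $f(G-A')\le U$?

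In Problem 1 (decision), the arcs also have positive integer costs and $R$ bounds the total cost of $A'$. The question for Problem 2 is worded in [1] with $f(G-A')=U$; our proof covers both wordings.

**PROBLEM CLIQUE (decision).** Given: A graph $H$ and an integer $K$ with $2\le K\le n$.

Question: Does $H$ have a clique on $K$ vertices?

We rely on two standard facts: Problem Clique is NP-complete [7], and maximum flows can be computed in polynomial time [8].

From $H$, build a network $G$ with node set $\{s,t\}\cup V\cup E$ and the following arcs:

- (a) an arc $(s,v)$ of capacity $n$ for each $v\in V$;
- (b) an arc $(v,e)$ of capacity 1 for each $e\in E$ and each endpoint $v$ of $e$;
- (c) an arc $(x,t)$ of capacity 1 for each $x\in V\cup E$.

**LEMMA 1.** *For $1\le K\le n$,*

$$\min_{|A'|\le K} f(G-A')\;=\;n+m-K-d_K .$$

**PROOF.** ($\le$) Take a set $C$ of $K$ vertices spanning $d_K$ edges, and break $(s,v)$ for each $v\in C$. No flow can reach these $K$ vertices or these $d_K$ edges. Each of the other $n+m-K-d_K$ nodes of $V\cup E$ sends at most one unit into $t$.

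($\ge$) Let $|A'|\le K$ and put $C=\{v\in V : (s,v)\in A'\}$. Consider the following paths in $G$:

- $s,v,t$, for every $v\in V$;
- $s,v,e,t$, for every edge $e$ not spanned by $C$, where $v$ is one chosen endpoint of $e$ outside $C$.

Since $|C|\le K$, there are at least $n+m-d_K$ paths. An arc of type (b) or (c) lies on at most one of them. An arc $(s,v)$ lies on at most $1+\deg(v)\le n$ of them, and on only one if $v\in C$. Hence sending one unit along each path respects all capacities, and each broken arc lies on at most one path. At least $n+m-d_K-K$ of the paths therefore survive in $G-A'$. ■

**THEOREM 1.** *Problem 2 (decision) is NP-complete in the strong sense. This holds even for acyclic networks without parallel arcs in which every arc not leaving $s$ has capacity 1.*

**PROOF.** A set $A'$ can be checked with one maximum flow computation, so the problem is in NP. Given an instance $(H,K)$ of Problem Clique, construct $G$ and set

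$$R=K,\qquad U=n+m-K-\binom K2 .$$

We may assume $U>0$, since first adding $K^2$ isolated vertices to $H$ does not change the answer. By Lemma 1, the least flow that the interdictor can leave is $U+\binom K2-d_K$. This is never less than $U$, and it equals $U$ exactly when $H$ has a clique on $K$ vertices. So the reduction is correct for both wordings of the question. It takes polynomial time, and no number in the instance exceeds the number of nodes of $G$, which gives the strong sense. ■

**COROLLARY 1.** *Problem 1 (decision) is NP-complete in the strong sense.*

**PROOF.** It is in NP for the same reason, and Problem 2 is its special case with unit costs. ■

## 4. EXTENSIONS AND VARIANTS

Two further known results (see [5]) follow from the same network. Neither is needed for Section 3.

### 4.1. Undirected Networks

**PROPOSITION 1.** *Lemma 1 remains true if the arcs of $G$ are undirected. Consequently, the undirected forms of Problems 1 and 2 (decision) are NP-complete in the strong sense.*

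**PROOF.** The paths used for the lower bound are still available. For the upper bound, choose $C$ and break arcs as before. Consider the cut whose source side consists of $s$, the vertices outside $C$, and the edges with no endpoint in $C$. The unbroken arcs crossing it are:

- $(v,t)$, for each vertex $v\notin C$;
- $(e,t)$, for each edge $e$ with no endpoint in $C$;
- $(v,e)$, for each edge $e$ with exactly one endpoint in $C$, where $v$ is its other endpoint.

Their total capacity is $(n-K)+(m-d_K)$, which bounds the flow. The proofs of Theorem 1 and Corollary 1 now apply unchanged. ■

### 4.2. Small Budgets

The reduction has $R=K$, and Problem Clique is W[1]-hard with parameter $K$ [9]. Hence Problem 2 (decision), directed or undirected, is W[1]-hard with parameter $R$.

## 5. A NUMERICAL EXAMPLE

Let $V=\{1,2,3,4\}$ and $K=3$, and consider two graphs with four edges each. For both, $U=4+4-3-3=2$.

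The first has edges $\{1,2\},\{1,3\},\{2,3\},\{3,4\}$ and contains a triangle. Breaking $(s,1)$, $(s,2)$ and $(s,3)$ leaves two units of flow, on the paths $s,4,t$ and $s,4,\{3,4\},t$. The second is the 4-cycle. Here $d_3=2$, so by Lemma 1 every attack on three arcs leaves at least three units.

The example also shows what the arcs $(v,t)$ do. Without them, the attack on the triangle would leave one unit. But in the network of the 4-cycle the interdictor could also leave one unit, simply by breaking three arcs of the form $(e,t)$. With the arcs $(v,t)$ present, breaking $(s,v)$ always removes the path $s,v,t$, which is as much as breaking a unit arc can achieve.

## 6. CONCLUSIONS

This paper has derived the strong NP-completeness of network interdiction with unit costs from an exact formula for the optimal value on one family of networks. The upper bound in the formula comes from an explicit attack, and the lower bound from a single list of paths. The networks are not planar in general, so the argument gives no information about planar instances.
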